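\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{xspace}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\Bmf}{\mathfrak{B}}
\newcommand{\Cmf}{\mathfrak{C}}
\newcommand{\Dmf}{\mathfrak{D}}
\newcommand{\Kmf}{\mathfrak{K}}
\newcommand{\Mmf}{\mathfrak{M}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\FOt}{\ensuremath{\mathrm{FO}^2}\xspace}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}\xspace}
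\newcommand{\Tower}{\textup{\textsc{Tower}}\xspace}

\begin{document}

\title{Sequence and Tree Interpolants\\ in the Guarded and
Two-Variable Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequence and tree interpolants divide the refutation of several
sentences into steps, each of which passes on information over the
symbols shared across one cut. Under the Craig interpolation
property they exist whenever the sentences are inconsistent. The
guarded fragment, GF, and the two-variable fragment, \FOt, lack this
property, but it is known to be decidable whether two of their
sentences have an interpolant. We show that for three sentences the
existence of a sequence interpolant is undecidable in both
fragments. This holds even if both cuts have ordinary interpolants
and each cut signature has only one symbol, a unary one, that the
other lacks. If the cut signatures form a chain under inclusion,
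then even tree interpolant existence is decidable. For chains of at
most $k$ signatures, with $k\geq 2$ fixed, it is
$(k+2)$\ExpTime-complete in GF. It is $(k+1)$\ExpTime-complete in GF
with arities bounded by a constant $c\geq 3$, and in \FOt over unary
and binary symbols. For chains of unbounded length it is
\Tower-complete in all three cases.
\end{abstract}

\section{Introduction}

A \emph{sequence interpolant} for sentences
$\varphi_1,\ldots,\varphi_n$ consists of sentences
$\theta_1,\ldots,\theta_{n-1}$ such that, with $\theta_0=\top$ and
$\theta_n=\bot$,
\[
 \theta_{i-1}\wedge\varphi_i\models\theta_i \qquad (1\leq i\leq n)
\]
and each $\theta_i$ uses only the \emph{cut signature}
\[
 \tau_i=\sig(\varphi_1\wedge\dots\wedge\varphi_i)\cap
        \sig(\varphi_{i+1}\wedge\dots\wedge\varphi_n).
\]
For $n=2$ this is a Craig interpolant for
$\varphi_1\Rightarrow\neg\varphi_2$. \emph{Tree interpolants} are the
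analogous notion for sentences arranged in a tree. In a logic with
the Craig interpolation property (CIP), both kinds exist as soon as
the input is inconsistent, since one can interpolate at one cut after
the other.

The guarded fragment (GF)~\cite{ANvB98,Gr99} and the two-variable
fragment (\FOt)~\cite{GKV97} of first-order logic do not have the
CIP. Jung and Wolter~\cite{JW21} showed that one can nevertheless
decide whether a given implication has an interpolant. Their problem
is 3\ExpTime-complete for GF and 2\ExpTime-complete for GF with
arities bounded by $c\geq3$. For \FOt they proved 2\ExpTime-hardness
and membership in \textsc{coN2ExpTime}.

Such a procedure cannot be applied cut by cut. Whether the second cut
has an interpolant depends on the interpolant chosen at the first,
and there are infinitely many candidates. In this article we ask
whether the existence of sequence and tree interpolants is decidable
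in GF and \FOt. The question arises in two settings.

\smallskip\noindent\emph{Verification.} Sequence and tree
interpolants are the standard means of annotating program paths and
procedure calls with assertions~\cite{HJMM04,McM06,HHP10,Ru26}. If
states are relational structures and steps are described in a
decidable fragment, then our question is whether an infeasible path
can be annotated within that fragment.

\smallskip\noindent\emph{Definitions from two sources.} Suppose that
two parties have access to different parts of a signature. A relation
may be definable from neither part, but by a Boolean combination of
formulas each of which one party can evaluate. This variant of
explicit definability is closely related to sequence interpolation
for three sentences.

\smallskip
The answer depends on how the cut signatures are related. Call an
input \emph{nested} if its cut signatures are linearly ordered by
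inclusion, and \emph{$k$-nested} if, in addition, there are at most
$k$ distinct ones. We work with equality and without constants, and
in \FOt all symbols are unary or binary.

\begin{theorem}\label{thm:main}
(i) In GF and in \FOt, sequence interpolant existence for three
sentences is $\Sigma^0_1$-complete, hence undecidable. This holds
even if all arities are at most three, both cuts have Craig
interpolants in the fragment, and the cut signatures are
$\tau\cup\{P\}$ and $\tau\cup\{Q\}$ with $P,Q$ unary.

(ii) For fixed $k\geq1$, tree interpolant existence for $k$-nested
GF inputs is $(k+2)$\ExpTime-complete. It is
$(k+1)$\ExpTime-complete if arities are bounded by a constant
$c\geq3$.

(iii) For fixed $k\geq2$, tree interpolant existence for $k$-nested
\FOt inputs is $(k+1)$\ExpTime-complete.

The lower bounds in (ii) and (iii) hold for sequences of $k+1$
sentences. For nested inputs with no bound on $k$, the three problems
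in (ii) and (iii) are \Tower-complete.
\end{theorem}

Thus decidability extends from one signature to all chains of
signatures, and it fails for the smallest departure from a chain. As
entailment is decidable, (i) also excludes any computable bound on
the size of smallest sequence interpolants. Its proof shows that
definability from two sources is undecidable too
(Corollary~\ref{cor:def}). The class in (iii) is deterministic,
although \FOt-validity is \textsc{coNExpTime}-complete. For $k=1$ our
arguments give the \FOt bounds of~\cite{JW21} and nothing sharper.

All proofs use the fact that there is no tree interpolant iff the
sentences have models that are bisimilar along the edges of the tree.
For the lower bounds, we let auxiliary sentences force that every
path in a model has a copy with the same labels from a given
signature and a marked first element. With two incomparable
signatures, repeated copying generates the columns of a tiling. With
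nested signatures, each signature adds one exponential to the
distance at which labels can be compared. For the upper bounds, we
remove the signatures one at a time, largest first, by merging
sentences at exponential cost. For \FOt, the last signature needs a
separate algorithm. It rests on a bound for the number of
bisimilarity classes that cannot be duplicated.

\section{Related Work}

The closest work is~\cite{JW21}. Interpolant existence has also been
decided for description logics with nominals or role
inclusions~\cite{AJMOW23} and for several modal logics; see the
survey~\cite{KWZ25}, and~\cite{JKW26} for the size of interpolants in
hybrid logics. Undecidability is known for \FOt with two equivalence
relations~\cite{WZ24}, for separating formulas with counting
quantifiers by \FOt-formulas~\cite{KTWZ25}, and for uniform
interpolant existence in GF and \FOt~\cite{JLMSW17}. The first two of
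these results extend the input language, and the third concerns all
consequences of a sentence. Theorem~\ref{thm:main}~(i) is about three
given sentences of the unextended fragments. One can instead restore
the CIP by enlarging the logic, which leads from GF to the guarded
negation fragment and from \FOt to all of first-order
logic~\cite{tCC25}.

Sequence and tree interpolants correspond to solutions of
recursion-free Horn clauses~\cite{RHK15}; see~\cite{Ru26} for a
survey. The parallel interpolants of~\cite{KM07} are a special case.
We are not aware of previous work on their existence in GF or \FOt.

The pattern in Theorem~\ref{thm:main} is familiar from games with
incomplete information and distributed synthesis. There, hierarchical
information gives non-elementary decidability, and incomparable
information gives undecidability~\cite{PR79,PR90,FS05}. Nested
equivalence relations have also been added to GF itself~\cite{Fi26}.
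Our equivalences are bisimilarity relations, which the sentences
cannot mention.

We borrow several techniques. Hiding a triangle in one model to
create bisimilar elements in another is the idea behind the lower
bounds of~\cite{JW21}. Our merging construction for GF expresses a
version of the mosaic conditions of~\cite{JW21} in GF, so that it can
be iterated. The counters follow Stockmeyer~\cite{St74} and
Gr\"adel~\cite{Gr99}. Lemma~\ref{lem:small} is a relative of the
small substructure property of Kiero\'nski and Otto~\cite{KO12} and
uses kings as in~\cite{GKV97,JW21}. The counting argument in
Lemma~\ref{lem:top} is a fooling set argument from communication
complexity~\cite{KN97}.

\section{Preliminaries}

Signatures are finite sets of relation symbols, and $\sig(\varphi)$
is the set of symbols in $\varphi$. Equality is a logical symbol. We
write $\Amf_{|X}$ for the substructure of $\Amf$ induced by $X$, and
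$[\abf]$ for the set of components of a tuple $\abf$. Let
$\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The class
$d$\ExpTime is deterministic time $\exp_d(n^{O(1)})$. Completeness
for \Tower is under elementary reductions~\cite{Sch16}.

GF is generated from atoms by the Boolean connectives and
quantification $\exists\ybf(\alpha\wedge\varphi)$, where the
\emph{guard} $\alpha$ is an atom, possibly an equality, that contains
$\ybf$ and all free variables of $\varphi$. We admit nullary symbols
in GF; the lower bounds do not use them. \FOt consists of the
formulas over unary and binary symbols whose only variables are $x$
and $y$. Throughout, $\Lmc$ is GF or \FOt, and $\Lmc(\tau)$ is its
restriction to the signature $\tau$. We write $\Amf\equiv_\tau\Bmf$
if $\Amf$ and $\Bmf$ satisfy the same $\Lmc(\tau)$-sentences.

A set is \emph{$\tau$-guarded} in $\Amf$ if it is a singleton or
equals $[\abf]$ for some $\abf\in R^\Amf$ with $R\in\tau$. A
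\emph{GF$(\tau)$-bisimulation} is a non-empty set $I$ of finite
partial $\tau$-isomorphisms from $\Amf$ to $\Bmf$ with the following
property. For $p\in I$ and $X$ $\tau$-guarded in $\Amf$, some
$p'\in I$ with domain $X$ agrees with $p$ where both are defined; and
the same holds for the inverse maps and the $\tau$-guarded sets of
$\Bmf$.

The \emph{1-type} of an element and the \emph{2-type} of a pair are
the sets of literals in $x$, respectively $x,y$, that they satisfy.
A 2-type is \emph{proper} if it contains $x\neq y$. Its \emph{source}
and \emph{target} are the 1-types it gives to $x$ and $y$. A relation
between two domains is \emph{global} if it is total in both
directions. An \emph{\FOt$(\tau)$-bisimulation} is a global relation
$Z$ such that for all $(a,b)\in Z$ and $a'$ there is $b'$ with
$(a',b')\in Z$ and with $(a,a')$ and $(b,b')$ of the same 2-type over
$\tau$, and conversely.

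We use the standard facts that $\Lmc(\tau)$-bisimulations preserve
$\Lmc(\tau)$-formulas, and that $\omega$-saturated structures with
$\Amf\equiv_\tau\Bmf$ are $\Lmc(\tau)$-bisimilar
(see~\cite[Lemma~1]{JW21}). The next criterion is immediate from the
definitions.

\begin{lemma}\label{lem:colour}
Let $\tau$ consist of unary and binary symbols. Colour the elements
of $\Amf$ and $\Bmf$ so that the same colours occur in both. For an
element $a$ and a colour $c$, consider the set of 2-types over $\tau$
of the pairs $(a,b)$ with $b$ of colour $c$ in the structure of $a$.
Suppose that this set depends only on $c$ and the colour of $a$. Then
equality of colours is an \FOt$(\tau)$-bisimulation, and the
colour-preserving partial $\tau$-isomorphisms between $\tau$-guarded
sets form a GF$(\tau)$-bisimulation.
\end{lemma}

\section{Tree Interpolants and Joint Consistency}\label{sec:char}

A \emph{network} is a finite rooted tree with an $\Lmc$-sentence
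$\varphi_v$ at each node $v$ and a signature $\tau_v$ on the edge
from each non-root node $v$ to its parent. An \emph{interpolant} for
it assigns $\theta_v=\bot$ to the root and an
$\Lmc(\tau_v)$-sentence $\theta_v$ to every other node, so that for
all $v$
\[
 \varphi_v\wedge\bigwedge_{u\text{ child of }v}\theta_u
 \models\theta_v .
\]
The \emph{cut signature} of $v$ consists of the symbols that occur
both in a sentence of the subtree at $v$ and in a sentence outside
it. A \emph{tree interpolant} for a tree of sentences is an
interpolant for the network in which the $\tau_v$ are the cut
signatures. A sequence $\varphi_1,\ldots,\varphi_n$ is a path with
root $\varphi_n$.

A network is \emph{jointly consistent} if there are models
$\Amf_v\models\varphi_v$ such that $\Amf_u\equiv_{\tau_u}\Amf_v$
whenever $u$ is a child of $v$. The following extension
of~\cite[Lemma~2]{JW21} is proved by compactness in the appendix.

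\begin{lemma}\label{lem:char}
A network has no interpolant iff it is jointly consistent.
\end{lemma}

\begin{example}\label{ex:three}
Consider the sequence $\eta_1,\psi,\eta_2$ in GF with
\begin{align*}
 \eta_j&=\exists xyz\,(G_j(x,y,z)\wedge{}\\
       &\qquad\qquad R(x,y)\wedge R(y,z)\wedge R(z,x)),\\
 \psi&=\forall xy\,(R(x,y)\rightarrow(C(x)\leftrightarrow\neg C(y))).
\end{align*}
Both cut signatures are $\{R\}$. A triangle is not 2-colourable, so
$\top$ is a Craig interpolant at the first cut and $\bot$ is one at
the second. By Lemma~\ref{lem:colour} with a single colour, two
disjoint directed triangles are bisimilar to a directed cycle of
length four. Hence there is no sequence interpolant.\hfill$\dashv$
\end{example}

\section{Undecidability of Joint Consistency}\label{sec:undec}

We prove Theorem~\ref{thm:main}~(i). We go through an intermediate
problem that will also yield all other lower bounds.

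\subsection{Marking Problems}

A \emph{marking problem} consists of a sentence $\varphi$, sets
$\pi_1,\ldots,\pi_k$ of unary symbols, and unary symbols
$B_j\notin\pi_j$ for $1\leq j\leq k$. The sentence $\varphi$ belongs
to both GF and \FOt, and it uses unary symbols and one binary symbol
$S$. A \emph{path} is a sequence of elements in which consecutive
ones are related by $S$. Two finite paths of the same length are
\emph{$\pi$-twins} if corresponding elements satisfy the same symbols
from $\pi$. A model $\Mmf$ of $\varphi$ is
\begin{itemize}
\item a \emph{weak solution} if, for all $j$, every finite path has a
 $\pi_j$-twin that starts in $B_j$;
\item a \emph{strong solution} if, for all $i,j$ with
 $B_i\notin\pi_j$, every orbit of the automorphism group of the
 $(\pi_j\cup\{S\})$-reduct of $\Mmf$ meets $B_i$.
\end{itemize}

We translate a marking problem into $\Lmc$-sentences
$\psi,\eta_1,\ldots,\eta_k$. Take fresh binary symbols $R,E$ and
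fresh unary symbols $W,C,V_1,\ldots,V_k$, and let
\[
 \sigma_j=\pi_j\cup\{S,R,E,W,V_1,\ldots,V_k\}.
\]
The solution will live on $W$. The elements of $V_j$ are called
\emph{$j$-hubs}. The conjuncts of $\psi$ are $\exists xW(x)$, the
relativization of $\varphi$ to $W$, and, for all $j$,
\begin{align}
 &\forall xy\,(R(x,y)\rightarrow(C(x)\leftrightarrow\neg C(y))),
   \label{eq:flip}\\
 &\forall xy\,(R(x,y)\rightarrow(V_j(x)\leftrightarrow V_j(y))),
   \label{eq:keep}\\
 &\forall xy\,(E(x,y)\wedge V_j(x)\wedge\neg C(x)\rightarrow B_j(y)).
   \label{eq:odd}
\end{align}
For $\Lmc=\FOt$ we also include
\begin{equation}\label{eq:even}
 \forall xy\,(V_j(x)\wedge C(x)\wedge W(y)\wedge\neg B_j(y)
 \rightarrow E(x,y)).
\end{equation}
For GF, $\eta_j$ is the sentence $\eta_j$ of Example~\ref{ex:three}
together with
\begin{multline*}
 \forall x\,\big(W(x)\rightarrow\exists yz\,(G_j(x,y,z)\wedge
 V_j(y)\wedge{}\\ E(y,x)\wedge R(y,z)\wedge E(z,x))\big).
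\end{multline*}
For \FOt, the fresh symbol $G_j$ is unary and $\eta_j$ is
\begin{multline*}
 \forall xy\,(G_j(x)\wedge G_j(y)\rightarrow x=y)\wedge{}\\
 \exists x\,(G_j(x)\wedge V_j(x)\wedge\Diamond^3G_j(x)).
\end{multline*}
Here $\Diamond^3\xi(x)$ says that three $R$-steps lead from $x$ to an
element satisfying $\xi$. By adding tautologies we ensure that
$\sig(\eta_j)=\sigma_j\cup\{G_j\}$ and $\sigma_j\subseteq\sig(\psi)$.

\begin{lemma}\label{lem:gadget}
(a) Let $\Bmf\models\psi$, and suppose that for each $j$ there is
$\Amf_j\models\eta_j$ with $\Amf_j\equiv_{\sigma_j}\Bmf$. Then
$\Bmf_{|W}$ is a weak solution.

(b) Let $\Mmf$ be a strong solution. Then there are
$\Bmf\models\psi$ and $\Amf_j\models\eta_j$ such that $\Bmf_{|W}$
consists of two disjoint copies of $\Mmf$ and each $\Amf_j$ is
$\Lmc(\sigma_j)$-bisimilar to $\Bmf$.
\end{lemma}

\begin{proof}
(a) Fix $j$ and a finite path in $\Bmf_{|W}$ with first element $a$.
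Let $\chi(x)\in\Lmc(\sigma_j)$ say that a $\pi_j$-twin of this path
starts at $x$ and stays in $W$. We need an element of $B_j$ that
satisfies $\chi$, so assume $a\notin B_j^\Bmf$.

For GF, $\eta_j$ entails the following statement, which is
expressible in GF$(\sigma_j)$: for every $x$ with $\chi(x)$ there are
$y,z,u$ with $V_j(y)$, $E(y,x)$, $R(y,z)$, $E(z,u)$ and $\chi(u)$.
Apply it to $a$ in $\Bmf$. By \eqref{eq:odd}, $y$ is in $C$. By
\eqref{eq:flip} and \eqref{eq:keep}, $z$ is a $j$-hub outside $C$. So
$u$ is in $B_j$ by \eqref{eq:odd}.

For \FOt, let $\xi(x)=\exists y(E(x,y)\wedge\chi(y))$. Since $\eta_j$
places a $j$-hub on a closed $R$-walk of length three, it entails
\[
 \exists x\,\big(V_j(x)\wedge((\xi\wedge\Diamond^3\xi)\vee
 (\neg\xi\wedge\Diamond^3\neg\xi))(x)\big).
\]
This sentence holds in $\Bmf$. By \eqref{eq:flip} and
\eqref{eq:keep}, a $j$-hub in $C$ and a $j$-hub outside $C$ agree on
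$\xi$. The first has an $E$-edge to $a$ by \eqref{eq:even}. So both
satisfy $\xi$, and we apply \eqref{eq:odd} to the second.

(b) The $W$-part of $\Bmf$ consists of two disjoint copies of $\Mmf$,
with elements $(a,d)$, $d\in\{0,1\}$. For each $i$ add a directed
$R$-cycle of four $i$-hubs $h_{i,0},\ldots,h_{i,3}$, and put the
\emph{even} hubs $h_{i,0},h_{i,2}$ into $C$. Let
$E(h_{i,\ell},(a,d))$ hold iff
\[
 a\in B_i^\Mmf\text{ and }d=\lfloor\ell/2\rfloor,\quad\text{or}\quad
 a\notin B_i^\Mmf\text{ and }\ell\text{ is even}.
\]
No other atoms hold. Then $\Bmf\models\psi$.

Fix $j$ and call $i$ \emph{hidden} if $B_i\notin\pi_j$. In
particular, $j$ is hidden. To obtain $\Amf_j$, replace the $i$-hubs
of each hidden $i$ by two directed $R$-triangles of $i$-hubs. The
hubs of triangle $d\in\{0,1\}$ have $E$-edges exactly to the elements
$(a,d)$. Interpret $G_i$ by all triples for GF, and by one $i$-hub
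for \FOt. Then $\Amf_j\models\eta_j$.

We apply Lemma~\ref{lem:colour}. In both structures, colour $(a,d)$
by the orbit of $a$ in the $(\pi_j\cup\{S\})$-reduct of $\Mmf$. Give
all $i$-hubs one colour if $i$ is hidden, and otherwise two colours
according to parity. Equally coloured elements have the same 1-type
over $\sigma_j$. There are three kinds of pairs.

\emph{Two elements of $W$.} The set of 2-types from $(a,d)$ to an
orbit within copy $d$ is invariant under automorphisms. The other
copy contributes the proper 2-type without edges.

\emph{Two hubs.} Hubs with different $i$ are not adjacent. For hidden
$i$, in both structures each $i$-hub has a successor, a predecessor
and a distinct non-adjacent $i$-hub, and no edge is symmetric. For
other $i$, rotation by two preserves the cycle and its colours.

\emph{An $i$-hub and an element of colour $O$.} Suppose that $O$
meets $B_i$. This is always so for hidden $i$, and for other $i$ it
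implies $O\subseteq B_i^\Mmf$. Then every $i$-hub has both an
$E$-edge and a non-edge to colour $O$. Likewise, every element of
colour $O$ has both an edge and a non-edge from each colour of
$i$-hubs. If $O$ misses $B_i$, then $i$ is not hidden, the even
$i$-hubs have all edges to colour $O$, and the odd ones have none.
\end{proof}

\subsection{Two Incomparable Signatures}

Let $\mathcal T$ be a finite set of tiles. Each tile $t$ has left,
right, upper and lower colours $l(t),r(t),u(t),d(t)$ in
$\{0,\ldots,c-1\}$. It is $\Pi^0_1$-complete to decide whether
$\mathcal T$ tiles $\mathbb Z\times\mathbb Z$, and it does so iff it
tiles all finite squares~\cite{Be66}.

We represent a column by a path on which each tile takes $c$
positions. The sentence $\varphi$ says the following.
\begin{itemize}
\item Every element has an $S$-successor, satisfies exactly one of
 $B_1,B_2$, and satisfies exactly one $T_{t,i}$ with
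 $t\in\mathcal T$ and $0\leq i<c$.
\item $S$-edges preserve $B_1$ and $B_2$. They lead from $T_{t,i}$ to
 $T_{t,i+1}$ for $i<c-1$, and from $T_{t,c-1}$ to some $T_{t',0}$
 with $u(t)=d(t')$.
\item At an element of $T_{t,i}$, the symbol $Z$ holds iff $i=0$. If
 the element is in $B_1$, then $P$ holds iff $i=l(t)$ and $Q$ holds
 iff $i=r(t)$. If it is in $B_2$, then $Q$ holds iff $i=l(t)$ and $P$
 holds iff $i=r(t)$.
\end{itemize}
Let $\pi_1=\{Z,P\}$ and $\pi_2=\{Z,Q\}$.

\begin{lemma}\label{lem:tiling}
If this marking problem has a weak solution, then $\mathcal T$ tiles
the plane. If $\mathcal T$ tiles the plane, then there is a strong
solution.
\end{lemma}

\begin{proof}
For every $m\geq1$, a weak solution has a path with $mc$ elements
that starts in $Z$. It describes a column of $m$ vertically matching
tiles. If it lies in $B_2$, take a $\pi_1$-twin in $B_1$. If it lies
in $B_1$, take a $\pi_2$-twin in $B_2$. In both cases the twin starts
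in $Z$, and its left colours are the right colours of the given
column. Repeating this tiles the $m\times m$ square.

Conversely, given a tiling, let $\Mmf$ be the disjoint union of one
two-way infinite path per column. Put the odd columns into $B_1$ and
the even ones into $B_2$. Exchanging columns $2i$ and $2i+1$ for all
$i$ is an automorphism of the $(\pi_1\cup\{S\})$-reduct. Exchanging
$2i+1$ and $2i+2$ for all $i$ is one of the
$(\pi_2\cup\{S\})$-reduct. Both swap $B_1$ and $B_2$, so $\Mmf$ is a
strong solution.
\end{proof}

The sequence $\eta_1,\psi,\eta_2$ has cut signatures $\sigma_1$ and
$\sigma_2$, which differ only in $P$ and $Q$. By
Lemmas~\ref{lem:char}--\ref{lem:tiling}, it has a sequence
interpolant iff $\mathcal T$ does not tile the plane. Each
$\eta_j\wedge\psi$ is unsatisfiable by \eqref{eq:flip}, so $\top$ and
$\bot$ are Craig interpolants at the two cuts. Membership in
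$\Sigma^0_1$ follows by enumerating candidates. This proves
Theorem~\ref{thm:main}~(i).

\begin{corollary}\label{cor:def}
Given an $\Lmc$-sentence $\varphi'$, a unary symbol $A$ and
signatures $\sigma_1,\sigma_2$, it is undecidable whether
$\varphi'\models\forall x(A(x)\leftrightarrow\delta(x))$ for some
Boolean combination $\delta(x)$ of $\Lmc(\sigma_1)$-formulas and
$\Lmc(\sigma_2)$-formulas.
\end{corollary}

\begin{proof}
Let
$\varphi'=(\forall xA(x)\wedge\eta_1\wedge\eta_2)\vee
(\forall x\neg A(x)\wedge\psi)$.
If there is no tiling, take a sequence interpolant
$\theta_1,\theta_2$ and let $\delta=\theta_1\wedge\neg\theta_2$. If
there is a tiling, then in the proof of Lemma~\ref{lem:gadget}~(b)
all indices are hidden, so $\Amf_1=\Amf_2$. Let $A$ hold everywhere
in $\Amf_1$ and nowhere in $\Bmf$. Both structures then satisfy
$\varphi'$. For $j=1,2$, an element $(a,0)$ has the same colour in
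both, and so satisfies the same $\Lmc(\sigma_j)$-formulas in both.
Hence there is no $\delta$.
\end{proof}

\section{Deciding Nested GF-Consistency}\label{sec:gf}

We prove Theorem~\ref{thm:main}~(ii). The complexity classes involved
are closed under complement, so by Lemma~\ref{lem:char} we may
consider joint consistency.

\subsection{Upper Bounds}

A sentence $\Phi$ is a \emph{$\tau$-merger} of
$\varphi_1,\ldots,\varphi_m$ if the following holds for all $\Dmf$:
the structure $\Dmf$ is $\equiv_\tau$-equivalent to a model of $\Phi$
iff for each $i$ it is $\equiv_\tau$-equivalent to a model of
$\varphi_i$. By Example~\ref{ex:three}, the conjunction of the
$\varphi_i$ need not be a merger.

\begin{lemma}\label{lem:contract}
Let all edge signatures of a network be contained in $\tau$.
Contracting a subtree whose edges carry $\tau$ to one node, labelled
with a $\tau$-merger of its sentences, does not affect joint
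consistency.
\end{lemma}

\begin{proof}
The models in the subtree are pairwise $\equiv_\tau$-equivalent, so
they can be replaced by one equivalent model of the merger.
Conversely, a model of the merger can be replaced by equivalent
models of the sentences. The conditions on the other edges are
preserved, since their signatures are contained in $\tau$.
\end{proof}

It remains to construct mergers. Let $r\geq2$ bound the arities of
all input symbols. A GF-sentence is in \emph{normal form} if it is a
conjunction of guarded sentences
\begin{equation}\label{eq:nf}
 \forall\xbf\,(\alpha(\xbf)\rightarrow\exists\ybf\,\chi(\xbf,\ybf))
\end{equation}
with $\chi$ quantifier-free and $|\xbf\ybf|\leq r$. Here $\alpha$ is
an atom with variables $\xbf$, or $\top$ if $\xbf$ is empty, and
$\ybf$ may be empty. Naming every quantified subformula by a fresh
symbol gives, in polynomial time, a normal form whose models have as
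reducts exactly the models of the sentence (cf.~\cite{Gr99}). The
arities stay at most $r$.

Let $\varphi$ be in normal form. A \emph{patch} on a structure $\Cmf$
is a $(\sig(\varphi)\cup\tau)$-structure whose domain is a possibly
empty subset of $\dom(\Cmf)$ of size at most $r$. A patch
\emph{extends} its induced substructures. A set $\mathcal P$ of
patches is an \emph{atlas for $\varphi$} if:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $\mathcal P$ is non-empty and closed under induced
 substructures;
\item each patch in $\mathcal P$ agrees with $\Cmf$ on the
 $\tau$-atoms over its domain;
\item for each conjunct \eqref{eq:nf}, each patch in $\mathcal P$
 with domain $[\cbf]$ that satisfies $\alpha(\cbf)$ has an extension
 in $\mathcal P$ that satisfies $\exists\ybf\chi(\cbf,\ybf)$;
\item each patch in $\mathcal P$ whose domain lies in a
 $\tau$-guarded set $G$ of $\Cmf$ has an extension in $\mathcal P$
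 with domain $G$.
\end{enumerate}

An atlas can be described in GF. For each
$(\sig(\varphi)\cup\tau)$-structure $t$ on $\{1,\ldots,\ell\}$,
$0\leq\ell\leq r$, take a fresh $\ell$-ary symbol $P_t$. We read
$P_t(\cbf)$ as saying that the $c_i$ are distinct and that the copy
of $t$ along $i\mapsto c_i$ is in $\mathcal P$. Non-emptiness is a
disjunction of nullary atoms. Distinctness, closure under
permutations and substructures, and (P2) are universal sentences
guarded by $P_t$. Condition (P3) is a conjunction of sentences
\[
 \textstyle\forall\xbf\,\big(P_t(\xbf)\rightarrow
 \bigvee_{t'}\exists\ybf\,P_{t'}(\xbf\ybf)\big),
\]
where $t'$ ranges over the suitable extensions of $t$. Condition (P4)
is a conjunction of sentences
\[
 \textstyle\forall\xbf\ybf\,\big(\gamma\wedge
 \mathrm{distinct}(\xbf\ybf)\wedge P_t(\xbf)\rightarrow
 \bigvee_{t'}P_{t'}(\xbf\ybf)\big),
\]
where $\gamma$ is a $\tau$-atom or an atom $z=z$ whose variables are
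exactly $\xbf\ybf$. Let $\varphi^\tau$ be the conjunction of all
these sentences. Its arities are at most $r$, and it is computable in
time $2^{O(s\,r^r)}$, where $s=|\varphi|+|\tau|$.

\begin{lemma}\label{lem:unravel}
If $\Cmf$ has an atlas for $\varphi$, then $\Cmf\equiv_\tau\Amf$ for
some model $\Amf$ of $\varphi$.
\end{lemma}

\begin{proof}
We build $\Amf$ and a map $h\colon\dom(\Amf)\to\dom(\Cmf)$ in
$\omega$ stages, starting from a patch of the atlas $\mathcal P$ with
empty domain. Call a set $X$ \emph{good} if $h$ maps $\Amf_{|X}$
isomorphically onto a patch in $\mathcal P$. At each stage, for every
good $X$ and every extension $\mathfrak q\in\mathcal P$ of its image,
glue a fresh copy of $\mathfrak q$ along $X$, and let $h$ send each
new element to its original. This adds no atom on old elements, so
good sets stay good. Subsets of good sets are good by (P1). Every
singleton and every set $[\abf]$ with $\abf$ in a relation of $\Amf$
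is good. The limit is non-empty by (P4).

If $\Amf\models\alpha(\abf)$, then $[\abf]$ is good, and the
extension given by (P3) has been glued to it. So
$\Amf\models\varphi$.

We claim that the restrictions of $h$ to good sets form a
GF$(\tau)$-bisimulation. They are partial $\tau$-isomorphisms by
(P2). The forth condition holds because guarded sets are good. For
the back condition, let $X$ be good and let $G$ be $\tau$-guarded in
$\Cmf$. Then $X\cap h^{-1}(G)$ is good. By (P4) and the construction,
it is contained in a good set with image $G$.
\end{proof}

For the converse we need one structure that carries atlases for
several sentences at once. Call a partial map between structures
\emph{faithful} if it preserves all GF$(\tau)$-formulas, including
sentences. Faithful maps are partial $\tau$-isomorphisms.

\begin{lemma}\label{lem:amalgam}
Let $\Amf_i\models\varphi_i$, $1\leq i\leq m$, be pairwise
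$\equiv_\tau$-equivalent, with the $\varphi_i$ in normal form. Then
some $\Cmf\equiv_\tau\Amf_1$ has an atlas for each $\varphi_i$.
\end{lemma}

\begin{proof}
We may assume that the $\Amf_i$ are $\omega$-saturated. The following
is shown by induction on formulas in the appendix.

\smallskip\noindent\textbf{Claim 1.} \emph{Let $f$ be a faithful
partial map between $\tau$-structures $\Amf$ and $\Cmf$. Let $\Dmf$
arise from their disjoint union by identifying $a$ with $f(a)$
wherever $f$ is defined. Then the inclusions of $\Amf$ and $\Cmf$
into $\Dmf$ are faithful. Moreover, the union of a chain of faithful
extensions is a faithful extension of each member.}

\smallskip
Start with the $\tau$-reduct $\Cmf_0$ of $\Amf_1$. Obtain
$\Cmf_{\ell+1}$ from $\Cmf_\ell$ by applying Claim~1 in turn to all
finite faithful maps from some $\Amf_i$ to $\Cmf_\ell$, taking unions
at limits. Let $\Cmf=\bigcup_\ell\Cmf_\ell$. Then
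$\Cmf\equiv_\tau\Amf_1$, and every finite faithful map from $\Amf_i$
to $\Cmf$ extends to a total one.

Let $\mathcal P_i$ consist of the images of the $(\Amf_i)_{|X}$,
$|X|\leq r$, under faithful maps with domain $X$. The empty map is
faithful, so (P1) holds, and (P2) is clear. For (P3), extend the map
to a total one and restrict it to $X$ together with witnesses for
$\ybf$ in $\Amf_i$.

For (P4), let $\abf\mapsto\cbf$ be faithful and let
$G=[\cbf\cbf']$ be guarded by the atom $\gamma(\xbf,\ybf)$. For each
GF$(\tau)$-formula $\xi$ true of $\cbf\cbf'$, the GF$(\tau)$-formula
$\exists\ybf(\gamma\wedge\xi)$ is true of $\cbf$ and hence of $\abf$.
By saturation there is $\abf'$ such that
$\abf\abf'\mapsto\cbf\cbf'$ is faithful. Its image is the required
patch.
\end{proof}

By Lemmas~\ref{lem:unravel} and~\ref{lem:amalgam},
$\varphi_1^\tau\wedge\dots\wedge\varphi_m^\tau$, written with
disjoint sets of fresh symbols, is a $\tau$-merger of
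$\varphi_1,\ldots,\varphi_m$.

Now take a $k$-nested input of size $n$. In one round, we contract
all maximal subtrees whose edges carry the largest remaining
signature. After at most $k$ rounds a single sentence is left. It is
satisfiable iff the input is jointly consistent.

Its satisfiability is decided by type elimination~\cite{Gr99}. A
normal form is satisfiable iff some family of structures of size at
most $r$ is closed under isomorphisms and substructures, has a
non-empty member, and satisfies (P3). Indeed, one can take the small
substructures of a model, and conversely glue as in
Lemma~\ref{lem:unravel}. The largest family with the closure
properties and (P3) is found by deleting isomorphism types that
violate them.

On an input of size $s$, each round and the final test take time
$2^{(s\,r^r)^{O(1)}}$, and $r$ never changes. There are at most $k+1$
such steps. For bounded $r$ the total time is $\exp_{k+1}(n^{O(1)})$.
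In general $r^r\leq2^{n^{O(1)}}$, and the time is
$\exp_{k+2}(n^{O(1)})$. If $k$ is not fixed, the time is bounded by a
tower of height $O(n)$.

\subsection{Lower Bounds}\label{sec:lower}

We use alternating Turing machines in the format of~\cite{JW21}. Each
pair of a state and a tape symbol has zero or two transitions. An
input is accepted iff it has a computation tree without halting
configurations, where the tree contains one successor of each
existential configuration and both successors of each universal one.
For every $d\geq1$, some such machine $M$ with space bound
$\exp_d(n)$ has a $(d+1)$\ExpTime-hard language~\cite{CKS81}.

Fix $M$ and an input $w=w_1\cdots w_n$. Let $N_k>n$ be a number, to
be chosen later, and let $N_j=N_{j+1}\cdot2^{N_{j+1}}$ for
$1\leq j<k$. Assume that $M$ stays within the first $N_1-1$ cells on
$w$. We define a marking problem that does not depend on $N_k$.

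Let $\Omega$ consist of the tape symbols, including the blank $\Box$,
two extra letters $\#$ and $\star$, and the \emph{head symbols}
$(q,a,c)$, where $(q,a)$ has two transitions and $c\in\{1,2\}$ is a
\emph{choice}. A \emph{code} of a non-halting configuration is $\#$
followed by its $N_1-1$ cells, with a head symbol at the scanned
cell. As usual, there is a map $F\colon\Omega^3\to2^\Omega$,
depending only on $M$, with the following property. Let
$\omega_0\cdots\omega_{N_1-1}$ be a code of a reachable configuration
with choice $c$, and let $\omega_{N_1}=\#$. Then
$\omega_{N_1}\cdots\omega_{2N_1-1}$ is a code of the $c$-th successor
iff
\[
 \omega_{i+N_1}\in F(\omega_{i-1},\omega_i,\omega_{i+1})
 \qquad(0<i<N_1).
\]
We let $F$ have value $\Omega$ if the middle letter is $\#$ or
$\star$.

For Boolean combinations $\alpha,\beta,\gamma$ of unary atoms, the
\emph{rule} $\alpha\Rightarrow_\beta\gamma$ says: on any path from an
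element satisfying $\alpha$, the first later element satisfying
$\beta$, if there is one, satisfies $\gamma$. With a fresh unary
symbol $U$, it is expressed by
\begin{align*}
 &\forall xy\,\big(S(x,y)\wedge(\alpha(x)\vee(U(x)\wedge\neg\beta(x)))
   \rightarrow U(y)\big),\\
 &\forall x\,(U(x)\wedge\beta(x)\rightarrow\gamma(x)).
\end{align*}
These sentences imply the rule. Conversely, if the rule holds, then
the least $U$ that satisfies the first sentence satisfies the second.

A unary symbol is an \emph{$N$-ruler} in a structure if, on every
two-way infinite path, it holds at exactly the positions of one
residue class modulo $N$. We use symbols $Z_1,\ldots,Z_k$, with $Z_j$
intended to be an $N_j$-ruler. For $j<k$, symbols $Y_j,D_j,K_j$ give
the segment boundaries, digits and carries of a binary counter. For
each $\vec\omega\in\Omega^3$, a symbol $A_{\vec\omega}$ records the
last three letters on a path. Let $B_j=Z_j$ and
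\[
 \pi_j=\{A_{\vec\omega}\mid\vec\omega\in\Omega^3\}\cup
       \{Z_i,Y_i,D_i,K_i\mid i<j\}.
\]

The sentence $\varphi$ says that every element has an $S$-successor
and an $S$-predecessor. For each $j<k$ it has the following
conjuncts, in which $Z,Y,D,K$ stand for $Z_{j+1},Y_j,D_j,K_j$ and
$\oplus$ is exclusive or.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $Z\Rightarrow_{Y\vee Z}Y$ and
 $Y\wedge Z\Rightarrow_{Y\vee Z}Z$.
\item $Z\wedge(D\oplus K)\Rightarrow_Z D$ and
 $Z\wedge\neg(D\oplus K)\Rightarrow_Z\neg D$.
\item $S(x,y)$ implies
 $K(y)\leftrightarrow(Y(y)\vee(K(x)\wedge D(x)))$ and
 $Z_j(y)\leftrightarrow(Y(y)\wedge K(x)\wedge D(x))$.
\end{enumerate}
Further, $\varphi$ says that every element satisfies exactly one
$A_{\omega_1\omega_2\omega_3}$, and that each of its successors then
satisfies some $A_{\omega_2\omega_3\omega_4}$. We call $\omega_3$ the
\emph{letter} of the element, and use letters as abbreviations for
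the corresponding disjunctions. The last conjuncts are these.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item $\#\wedge Z_1\Rightarrow_{\#\vee Z_1}\#\wedge Z_1$.
\item For all $\vec\omega$, the rule
 $Z_1\wedge A_{\vec\omega}\Rightarrow_{Z_1}\gamma_{\vec\omega}$,
 where $\gamma_{\vec\omega}$ is the disjunction of the
 $A_{\omega_1'\omega_2'\omega_3'}$ with $\omega_2'\in F(\vec\omega)$.
\item If an element has a successor with letter $(q,a,c)$, with $q$
 universal, then it has one with letter $(q,a,3-c)$.
\item For fresh $I_0,\ldots,I_n$: the set $I_0$ is non-empty and, for
 $i<n$, all successors of $I_i$ are in $I_{i+1}$. The letter is $\#$
 in $I_0$, a head symbol for the initial state and $w_1$ in $I_1$, and
 $w_i$ in $I_i$ for $i>1$. Finally, $I_n\Rightarrow_{\neg\Box}\#$.
\end{enumerate}

\begin{lemma}\label{lem:atm}
(a) If there is a weak solution in which $Z_k$ is an $N_k$-ruler,
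then $M$ accepts $w$.

(b) If $M$ accepts $w$, then there is a strong solution with a map
$\val$ into $\mathbb Z_{N_k}$ that increases by one along $S$ and is
zero exactly on $Z_k$.
\end{lemma}

\begin{proof}
(a) We show by downward induction that $Z_j$ is an $N_j$-ruler.
Assume this for $Z=Z_{j+1}$ and $N=N_{j+1}$. Take a position $p$ on a
two-way infinite path. The part from $p$ to $p+N$ has a
$\pi_{j+1}$-twin that starts in $Z$. This twin extends to a two-way
infinite path, so $Z$ holds exactly at its two ends. The symbols
$Y,D,K$ belong to $\pi_{j+1}$. Applying (R1) and (R2) to the twin
therefore gives the following facts about the original path.
\begin{itemize}
\item $Y$ holds at one of the positions $p+1,\ldots,p+N$.
\item If $Y$ holds at $p$, then it next holds at $p+N$.
\item $D$ holds at $p+N$ iff $D\oplus K$ holds at $p$.
\end{itemize}
As $p$ was arbitrary, $Y$ divides the path into segments of length
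$N$. Read $D$ on a segment as a number, least significant digit
first. By (R3), $K$ gives the carries for adding one. So consecutive
segments count modulo $2^N$, and $Z_j$ marks the first position of
each segment with value zero. Hence $Z_j$ is an $N2^N$-ruler.

Next use $\pi_1$-twins in the same way. By (M1), consecutive letters
$\#$ on a path are at distance $N_1$, and each $\#$ is followed by
another. By (M2), letters at distance $N_1$ obey $F$. Fix $a$ in
$I_0$. With (M4) it follows that every infinite path from $a$ spells
a sequence of codes. The first is a code of the initial
configuration, and each later one is a code of the successor selected
by the preceding choice. Thus an initial sequence of codes determines
the next configuration. If that configuration is universal, then by
(M3) the path can be continued with either choice. This yields a
computation tree.

(b) Write out each branch of a computation tree as the sequence of
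its codes, with the choices taken on that branch. The non-empty
finite prefixes of these words form a tree under $S$. Attach an
infinite ray of predecessors with letter $\star$ to its root. Each
node now has a unique predecessor and a height $h\in\mathbb Z$, with
the old root at height $0$. The letters determine the
$A_{\vec\omega}$, and we let $I_i$ hold at height $i$.

Let $\Mmf$ be the disjoint union of one copy of this tree for every
$(o_1,\ldots,o_k)\in\prod_j\mathbb Z_{N_j}$. At height $h$ of that
copy, let $e_j=(h+o_j)\bmod N_j$ and $\val=e_k$. Let $Z_j$ hold iff
$e_j=0$. For $j<k$, write $e_j=vN_{j+1}+i$ with $0\leq i<N_{j+1}$.
Let $Y_j$ hold iff $i=0$, let $D_j$ hold iff digit $i$ of $v$ is $1$,
and let $K_j$ hold iff digits $0,\ldots,i-1$ of $v$ are all $1$. All
conjuncts hold, whatever the offsets are, once the auxiliary symbols
of the rules are interpreted minimally.

Finally, $Z_i\notin\pi_j$ means $i\geq j$. In that case no symbol of
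$\pi_j$ depends on $o_i$, so shifting $o_i$ is an automorphism of the
$(\pi_j\cup\{S\})$-reduct. Every element is moved into $Z_i$ by some
such shift.
\end{proof}

\subsubsection{Bounded Arity}
Let $N_k=2^{n+1}$, so that $N_1>\exp_k(n)$. Add to $\varphi$ the
usual conjuncts saying that $n+1$ fresh unary symbols store a number
that increases by one modulo $N_k$ along $S$ and is zero exactly on
$Z_k$. They make $Z_k$ an $N_k$-ruler, and they can be satisfied in
the solution of Lemma~\ref{lem:atm}~(b).

Consider the sequence $\eta_1,\ldots,\eta_k,\psi$. Its arities are at
most three, and its cut signatures are
$\sigma_1\subset\dots\subset\sigma_k$. Because of these inclusions,
it is jointly consistent iff there are $\Bmf\models\psi$ and
$\Amf_j\models\eta_j$ with $\Amf_j\equiv_{\sigma_j}\Bmf$ for all $j$.
By Lemmas~\ref{lem:gadget} and~\ref{lem:atm}, this holds iff $M$
accepts $w$. We obtain $(k+1)$\ExpTime-hardness. The construction is
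polynomial in $n+k$. Taking $k=n$ and a machine with space bound
$\exp_n(n)$ gives \Tower-hardness.

\subsubsection{General Case}
Let $m=n+1$ and $N_k=2^{2^m}$, so that $N_1>\exp_{k+1}(n)$. As
in~\cite{Gr99,JW21}, the counter for $Z_k$ is now stored on pairs of
elements. Build $\psi$ and the $\eta_j$ from $\varphi$ without the
counter just added.

For a GF-formula $\xi$, define $\xi^\circ$ as follows. Eliminate
guards $x=y$ by substitution, replace each variable $x$ by a pair
$xx'$, double all arities, and relativize the quantifiers to a fresh
binary symbol $\Dom$. This symbol also replaces the guards $x=x$.
Then $\xi^\circ$ is in GF. If $\Amf^\downarrow$ denotes the structure
induced on the set of pairs $\Dom^\Amf\neq\emptyset$, then
$\Amf\models\xi^\circ$ iff $\Amf^\downarrow\models\xi$.

Take fresh symbols $J,D,K$ of arity $m+2$ and $H$ of arity $2m+4$.
Write $x^i$ for $i$ repetitions of $x$, and $\ubf[i/x']$ for $\ubf$
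with its $i$-th entry replaced by $x'$. Let $\zeta$ be the
conjunction of the universal closures of the following formulas, for
all $i$ that fit the arities:
\begin{align*}
 Wxx'\rightarrow{}& x\neq x'\wedge Jxx'x^m\wedge Kxx'x^m,\\
 Wxx'\rightarrow{}&\big(Z_kxx'\leftrightarrow{}\\
   &\ \ (Kxx'(x')^m\wedge Dxx'(x')^m)\big),\\
 Jxx'\ubf\rightarrow{}& Jxx'\ubf[i/x'],\\
 Jxx'(x')^ix\ubf\rightarrow{}&\big(Kxx'x^ix'\ubf\leftrightarrow{}\\
   &\ \ (Kxx'(x')^ix\ubf\wedge Dxx'(x')^ix\ubf)\big),\\
 Sxx'yy'\rightarrow{}& Hxx'yy'x^my^m,\\
 Hxx'yy'\ubf\vbf\rightarrow{}& Hxx'yy'\ubf[i/x']\vbf[i/y'],\\
 Hxx'yy'\ubf\vbf\rightarrow{}&\big(Dyy'\vbf\leftrightarrow
   (Dxx'\ubf\oplus Kxx'\ubf)\big).
\end{align*}
Each formula is guarded by its premise. For a pair $xx'$ in $W$, read
the strings in $\{x,x'\}^m$ as positions, with $x=0$, $x'=1$ and the
least significant bit first. Then $D$ assigns to $xx'$ a number with
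$2^m$ digits. In a model of $\zeta$, the symbol $J$ holds at all
positions, so $K$ gives the carries for adding one. Along an $S$-edge
within $W$, the symbol $H$ holds for all pairs of equal positions, so
the number increases by one modulo $N_k$. Moreover, $Z_k$ holds iff
the number is maximal.

Consider the $k$-nested sequence
$\eta_1^\circ,\ldots,\eta_k^\circ,\psi^\circ\wedge\zeta$. If
$\Amf_1,\ldots,\Amf_k,\Bmf$ witness its joint consistency, then
$\Amf_j^\downarrow\equiv_{\sigma_j}\Bmf^\downarrow$. So
$(\Bmf^\downarrow)_{|W}$ is a weak solution in which $Z_k$ is an
$N_k$-ruler, and $M$ accepts $w$.

Conversely, let $M$ accept $w$, and take the structures given by
Lemmas~\ref{lem:atm}~(b) and~\ref{lem:gadget}~(b). Replace every
element by its own pair of two new elements, and let $\Dom$ consist
of these pairs. Each set guarded in a cut signature is now a
singleton or the double of a guarded set. So the doubles of the maps
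in the bisimulations, together with their restrictions, are again
bisimulations. To satisfy $\zeta$, let $D$ and $K$ store the digits
and carries of $\val-1$, and interpret $J$ and $H$ minimally. This
proves $(k+2)$\ExpTime-hardness.

\section{Deciding Nested \FOt-Consistency}\label{sec:fo2}

We prove Theorem~\ref{thm:main}~(iii), again by considering joint
consistency.

\subsection{Upper Bound}

Our mergers will describe bisimulation quotients. Two elements of a
quotient may be connected by several 2-types, so we first pass to
modal bisimulations. Let $\rho$ be a set of binary symbols. A
\emph{$\rho$-bisimulation} is a relation $Z$ such that, for
$(a,b)\in Z$ and $R\in\rho$, each $R$-successor of $a$ is $Z$-related
to an $R$-successor of $b$, and conversely. We write
$\Amf\approx_\rho\Bmf$ if there is a global one.

Let the input have size $n$ and cut signatures among
$\sigma_1\subseteq\dots\subseteq\sigma_k$. For each $j$ and each
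2-type $\lambda$ over $\sigma_j$, take a binary symbol
$L_{j,\lambda}$, and add the \emph{link axiom}
$\forall xy(L_{j,\lambda}(x,y)\leftrightarrow\bigwedge\lambda)$ to all
sentences. Let $\rho_j$ consist of the $L_{i,\lambda}$ with
$i\leq j$. Between models of the link axioms, the global
$\rho_j$-bisimulations are exactly the \FOt$(\sigma_j)$-bisimulations.
By passing to $\omega$-saturated models, we may thus replace
$\equiv_{\sigma_j}$ by $\approx_{\rho_j}$ in the definition of joint
consistency. We define \emph{$\rho$-mergers} using $\approx_\rho$.
Lemma~\ref{lem:contract} holds for them with the same proof.

Fix $\rho$ and sentences $\varphi_1,\ldots,\varphi_m$. Consider the
sentence saying that fresh unary symbols $U_1,\ldots,U_m$ partition
the domain, that part $U_i$ satisfies $\varphi_i$, and that no
$R\in\rho$ connects different parts. Using fresh unary symbols,
convert it into Scott normal form~\cite{GKV97},
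\[
 \textstyle\varphi=\forall x\forall y\,\alpha\wedge
 \bigwedge_{i=1}^p\forall x\exists y\,\beta_i ,
\]
with $\alpha$ and the $\beta_i$ quantifier-free. Types are now over
$\sig(\varphi)\supseteq\rho$. A 2-type is \emph{admissible} if it
satisfies $\alpha(x,y)$, $\alpha(y,x)$, $\alpha(x,x)$ and
$\alpha(y,y)$. Let $\kappa\geq1$ bound the number of admissible
2-types. We only consider 1-types that are sources of admissible
2-types, so $\kappa$ also bounds their number.

A partition of a structure into \emph{blocks} is \emph{stable} if
\begin{itemize}
\item every block meets every $U_i$, and
\item for all blocks $X,Y$ and all $R\in\rho$, either all or no
 elements of $X$ have an $R$-successor in $Y$.
\end{itemize}
Its \emph{quotient} is the $\rho$-structure on the blocks in which
$R(X,Y)$ holds in the case ``all''. A \emph{stable model} is a model
of $\varphi$ with a stable partition.

\begin{lemma}\label{lem:stable}
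A structure is $\approx_\rho$-equivalent to a model of each
$\varphi_i$ iff it is $\approx_\rho$-equivalent to the quotient of a
stable model.
\end{lemma}

\begin{proof}
In a stable model, the map from part $U_i$ to the blocks is a global
$\rho$-bisimulation onto the quotient. This proves ``if''. For ``only
if'', take the disjoint union of the models of the $\varphi_i$,
expand it to a model of $\varphi$, and partition it by its largest
$\rho$-bisimulation. This is a stable model, and its quotient is
equivalent to each part.
\end{proof}

\begin{lemma}\label{lem:small}
For every stable model there is one with an isomorphic quotient whose
blocks have size at most $N=(p+3)\kappa^2$.
\end{lemma}

\begin{proof}
Choose witnesses for $\beta_1,\ldots,\beta_p$ for each element $a$,
and call their blocks the \emph{witness blocks} of $a$. A
\emph{group} is a maximal set of elements with the same block and
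1-type. The members of singleton groups are \emph{kings}. We keep the
kings and replace each other group $g$ by $n_0=(p+3)\kappa$
\emph{clones} of the same 1-type. Each block $Y$ becomes a block $Y'$
of size at most $N$ that realizes the same 1-types.

Let $g$ be a non-singleton group and $Y$ a block. For each 2-type
realized from $g$ to a king in $Y$, choose an element of $g$ that
realizes it. These at most $\kappa$ elements form the set
$\mathrm{Sp}(g,Y)$. Note that the 2-type determines the king. We
assign to each clone $a'$ of $g$ and each block $Y$ an element
$\mu(a',Y)\in g$ such that:
\begin{enumerate}[label=(\alph*)]
\item for every $a'$ there is $a\in g$ with $\mu(a',Y)=a$ for all
 witness blocks $Y$ of $a$;
\item for every $Y$, each element of $\mathrm{Sp}(g,Y)$ equals
 $\mu(a',Y)$ for some $a'$.
\end{enumerate}
To do so, fix $a_0\in g$. For each witness block $Y$ of $a_0$ and
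each $a\in\mathrm{Sp}(g,Y)$, reserve a clone for which $\mu$ is
constantly $a$. At least $\kappa$ clones remain. For these, let $\mu$
have value $a_0$ on the witness blocks of $a_0$. On each other block
$Y$, let their values cover $\mathrm{Sp}(g,Y)$.

Two kings keep their 2-type. A clone $a'$ and a king $e\in Y$ get the
2-type of $(\mu(a',Y),e)$. For non-singleton groups $g,g'$, list the
proper 2-types realized from $g$ to $g'$ as
$\lambda_1,\ldots,\lambda_\kappa$, with repetitions if necessary.
Index the clones of each group by $\mathbb Z_{n_0}$. For
$1\leq d\leq\kappa$, connect clone $i$ of $g$ to clone $i+d$ of $g'$
by $\lambda_d$, and give the remaining pairs arbitrary types from the
list. We do this once for each unordered pair of groups. For $g=g'$
there is no conflict, since $n_0>2\kappa$. Every clone of $g$ is now
a source, and every clone of $g'$ a target, of each type in the list.
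Only admissible 2-types have been used.

Let $T(a,Y)$ be the set of 2-types of the pairs $(a,b)$ with
$b\in Y$. For a king $e$ we have $T(e,Y')=T(e,Y)$, by (b) for the
block of $e$. For a clone $a'\in X'$ the construction gives
\[
 \textstyle T(\mu(a',Y),Y)\subseteq T(a',Y')\subseteq
 \bigcup_{a\in X}T(a,Y).
\]
Hence the new partition is stable and has the same quotient. Kings
still have witnesses for all $\beta_i$, and clones have them by (a)
and the left inclusion.
\end{proof}

\begin{lemma}\label{lem:merge2}
Given $\varphi$ and $\kappa$, a $\rho$-merger of
$\varphi_1,\ldots,\varphi_m$ in \FOt can be computed in time
polynomial in $|\varphi|+\kappa$.
\end{lemma}

\begin{proof}
We describe a stable model with blocks of size at most $N$ inside its
quotient. Its elements are pairs $(x,i)$ with $x$ a block and
$1\leq i\leq N$. Use $D_i(x)$ to say that $(x,i)$ exists, $P_i(x)$
for $P((x,i))$, and $R_{i,j}(x,y)$ for $R((x,i),(y,j))$. Equality of
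$(x,i)$ and $(y,j)$ is $x=y$ if $i=j$, and $\bot$ otherwise. Replace
each quantifier of $\varphi$ by a quantifier over blocks followed by
a conjunction or disjunction over the existing indices. This gives an
\FOt-sentence with $O(N^2|\varphi|)$ atoms. Add that every block
meets every $U_i$ and, for all $R\in\rho$ and $i\leq N$,
\[
 \textstyle\forall xy\,\big(D_i(x)\rightarrow\big(R(x,y)
 \leftrightarrow\bigvee_j(D_j(y)\wedge R_{i,j}(x,y))\big)\big).
\]
By Lemma~\ref{lem:small}, the $\rho$-reducts of the models of the
resulting sentence are, up to isomorphism, the quotients of stable
models. Now apply Lemma~\ref{lem:stable}.
\end{proof}

Merging $k$ times and testing satisfiability would decide joint
consistency in nondeterministic time $\exp_{k+1}(n^{O(1)})$. To
remove the nondeterminism, we treat the smallest signature
differently.

Let $\Gamma,\Delta$ be non-empty sets of 1-types. A \emph{bridge}
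from $\Gamma$ to $\Delta$ is a set $\Lambda$ of admissible proper
2-types with sources in $\Gamma$ and targets in $\Delta$ such that:
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item for all $t\in\Gamma$ and $t'\in\Delta$, some member of
 $\Lambda$ has source $t$ and target $t'$;
\item for $R\in\rho$, if some member contains $R(x,y)$, then each
 $t\in\Gamma$ is the source of such a member; and if some member
 contains $R(y,x)$, then each $t'\in\Delta$ is the target of such a
 member.
\end{enumerate}
The 2-types realized between two distinct blocks of a stable model
form a bridge between their sets of 1-types. Bridges from $\Gamma$ to
$\Delta$ are closed under unions. So if there is one, then there is a
largest one, $\Lambda(\Gamma,\Delta)$, and exchanging $x$ and $y$ in
it gives $\Lambda(\Delta,\Gamma)$.

\begin{lemma}\label{lem:rect}
In double exponential time in $|\varphi|$ one can compute families
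$\mathcal A_i,\mathcal B_i$ of sets of 1-types, for
$1\leq i\leq q$ with $q\leq2^{|\varphi|^{O(1)}}$, such that there is
no bridge from $\Gamma$ to $\Delta$ iff
$(\Gamma,\Delta)\in\mathcal A_i\times\mathcal B_i$ for some $i$.
\end{lemma}

\begin{proof}
In this proof, all 2-types are admissible and proper. A
\emph{schedule} is a possibly empty sequence
$(\gamma_1,t_1),\ldots,(\gamma_\ell,t_\ell)$, where the $t_j$ are
1-types and the $\gamma_j$ are distinct atoms $R(x,y)$ or $R(y,x)$
with $R\in\rho$. Let $\Lambda_j$ be the set of 2-types that contain
$\gamma_j$ but none of $\gamma_1,\ldots,\gamma_{j-1}$. The schedule
\emph{applies} to $(\Gamma,\Delta)$ if for all $j$:
\begin{itemize}
\item if $\gamma_j=R(x,y)$, then $t_j\in\Gamma$ and no member of
 $\Lambda_j$ has source $t_j$ and target in $\Delta$;
\item if $\gamma_j=R(y,x)$, then $t_j\in\Delta$ and no member of
 $\Lambda_j$ has target $t_j$ and source in $\Gamma$.
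\end{itemize}
A \emph{refutation} is a schedule together with 1-types $t,t'$ such
that every 2-type with source $t$ and target $t'$ contains some
$\gamma_j$. It \emph{applies} to $(\Gamma,\Delta)$ if its schedule
does, $t\in\Gamma$ and $t'\in\Delta$. This is a conjunction of
conditions on $\Gamma$ alone and on $\Delta$ alone. So the pairs to
which the $i$-th refutation applies form a product
$\mathcal A_i\times\mathcal B_i$. There are at most
$(2|\rho|\kappa+1)^{2|\rho|}\kappa^2$ refutations, and we can take
$\kappa=2^{O(|\varphi|)}$.

If a refutation applies, then by (B2) and induction on $j$, no member
of a bridge contains $\gamma_j$. This contradicts (B1) for $t,t'$, so
there is no bridge. Suppose that no refutation applies. Take a
schedule of maximal length that applies, and let $\Lambda$ be the set
of 2-types from $\Gamma$ to $\Delta$ that contain none of its atoms.
Then $\Lambda$ satisfies (B2), as otherwise the schedule could be
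extended. It satisfies (B1), as otherwise a refutation would apply.
\end{proof}

\begin{lemma}\label{lem:top}
The existence of a stable model is decidable in deterministic time
$\exp_2(|\varphi|^{O(1)})$.
\end{lemma}

\begin{proof}
Take $\kappa=2^{O(|\varphi|)}$, and write $\Gamma_X$ for the set of
1-types realized in a block $X$. Call $X$ \emph{rigid} if there is no
bridge from $\Gamma_X$ to itself. We make two observations about any
stable model.

First, it has at most $q$ rigid blocks. Otherwise two distinct blocks
$X,Y$ have $(\Gamma_X,\Gamma_X)$ and $(\Gamma_Y,\Gamma_Y)$ in the
same product $\mathcal A_i\times\mathcal B_i$. That product then
contains $(\Gamma_X,\Gamma_Y)$, although this pair has a bridge.

Second, any two non-rigid blocks, distinct or not, have a bridge. So
for each $i$, their sets of 1-types all avoid $\mathcal A_i$ or all
avoid $\mathcal B_i$. Define a \emph{selection} to be a family
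obtained from all non-empty sets of 1-types by removing, for each
$i$, either $\mathcal A_i$ or $\mathcal B_i$. There are at most $2^q$
selections, and any two members of a selection, distinct or not, have
a bridge. Some selection contains $\Gamma_X$ for all non-rigid $X$.

\smallskip\noindent\emph{The algorithm.} Go through all selections
$\mathcal X$ and all \emph{cores} $\Kmf$. A core is a possibly empty
structure of size at most $qN$ that satisfies
$\forall x\forall y\,\alpha$, together with a stable partition. A
\emph{card} extends $\Kmf$ by one new block $D$ with $|D|\leq N$ and
$\Gamma_D\in\mathcal X$, such that $\forall x\forall y\,\alpha$ and
stability still hold. We take cards up to isomorphism over $\Kmf$ and
refer to a card by its new block.

A set $\mathcal C$ of cards is \emph{closed} if for all
$D\in\mathcal C$, $a\in D$ and $i\leq p$, one of the following holds:
\begin{itemize}
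\item $a$ has a witness for $\beta_i$ in its card;
\item for some $D'\in\mathcal C$, some member of
 $\Lambda(\Gamma_D,\Gamma_{D'})$ satisfies $\beta_i$ and has the
 1-type of $a$ as its source.
\end{itemize}
Compute the largest closed set $\mathcal C$ by elimination. Accept if
$\Kmf$ or $\mathcal C$ is non-empty and, for each $i$, each element
of $\Kmf$ has a witness for $\beta_i$ in $\Kmf$ or in a card of
$\mathcal C$. Reject if no choice of $\mathcal X$ and $\Kmf$ leads to
acceptance. The numbers of selections, cores, cards and sets of
2-types are all double exponential, and hence so is the running time.

\smallskip\noindent\emph{Correctness.} If there is a stable model,
take one as in Lemma~\ref{lem:small}. Its rigid blocks form a core.
For a suitable selection, each other block gives a card. These cards
form a closed set that supplies all missing witnesses for the core.
So the algorithm accepts.

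Conversely, suppose that it accepts. Take $\Kmf$ and, for each
$D\in\mathcal C$, a block $D\times\mathbb N$. Each \emph{layer}
$D\times\{\ell\}$ forms, together with $\Kmf$, a copy of the card.
Pairs from different layers, of cards $D$ and $D'$ say, will get
types from $\Lambda(\Gamma_D,\Gamma_{D'})$.

Enumerate all triples $(a,D',\lambda)$ such that $a$ lies in some
$D\times\mathbb N$, $D'\in\mathcal C$, and
$\lambda\in\Lambda(\Gamma_D,\Gamma_{D'})$ has the 1-type of $a$ as
its source. For each triple in turn, choose a layer of $D'$ that does
not contain $a$ and has not been touched so far. Connect $a$ by
$\lambda$ to an element of that layer with the right 1-type.
Afterwards, give types to all remaining pairs using (B1).

All 2-types are admissible and all witnesses are present, so we have
a model of $\varphi$. Every block meets every $U_i$. Stability for
pairs of blocks that involve the core is inherited from $\Kmf$ and
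the cards. An element $a\in D\times\mathbb N$ has an $R$-successor in
its own layer iff all elements of $D\times\mathbb N$ do. By (B2) and
the construction, $a$ has an $R$-successor in a layer of $D'$ other
than its own iff some member of $\Lambda(\Gamma_D,\Gamma_{D'})$
contains $R(x,y)$. This does not depend on $a$ either, so the
partition is stable.
\end{proof}

Now let $k\geq2$. Using Lemmas~\ref{lem:contract}
and~\ref{lem:merge2}, contract the edges with signatures
$\rho_k,\ldots,\rho_2$ in $k-1$ rounds. In the first round, the
sentences already have exponential size because of the link axioms.
But these axioms are universal and can be put into $\alpha$ directly.
In an admissible 2-type, the link atoms are then determined by the
$n^{O(1)}$ other atoms: by the axioms within a part, and as false
between parts. So we can take $\kappa=2^{n^{O(1)}}$, and the first
round ends with size $2^{n^{O(1)}}$.

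Each later round adds one exponential. We are left with sentences of
total size $\exp_{k-1}(n^{O(1)})$, connected by edges that all carry
$\rho_1$. By Lemma~\ref{lem:stable}, they are jointly consistent iff
there is a stable model for them. Lemma~\ref{lem:top} decides this in
time $\exp_{k+1}(n^{O(1)})$. If $k$ is not fixed, the time is again
bounded by a tower of height $O(n)$.

\subsection{Lower Bound}

Lemma~\ref{lem:gadget} holds for both logics, and the marking problem
for bounded arity in Section~\ref{sec:lower} is formulated in their
intersection. The same reduction, with the \FOt versions of $\psi$
and the $\eta_j$, therefore gives $(k+1)$\ExpTime-hardness for fixed
$k$ and \Tower-hardness for unbounded $k$. This completes the proof
of Theorem~\ref{thm:main}.

\section{Conclusion}

In GF and \FOt, interpolant existence remains decidable for trees of
sentences whose cut signatures form a chain, at the price of one
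exponential per signature. Two incomparable cut signatures make it
undecidable. Our algorithms rely on Lemma~\ref{lem:char} and do not
construct interpolants, so it remains to determine the size of nested
tree interpolants. We have also not considered free variables shared
between the input formulas.

The lower bounds need little beyond a device that forces bisimilar
elements within one model. It is therefore natural to ask which other
logics with decidable interpolant existence behave in the same way.
Description logics with nominals or role inclusions are the first
candidates.

\begin{thebibliography}{99}

\bibitem{ANvB98} H.~Andr\'eka, I.~N\'emeti, and J.~van Benthem,
``Modal languages and bounded fragments of predicate logic,''
\emph{J. Philos. Logic}, vol.~27, 1998.

\bibitem{Gr99} E.~Gr\"adel, ``On the restraining power of guards,''
\emph{J. Symb. Log.}, vol.~64, 1999.

\bibitem{GKV97} E.~Gr\"adel, P.~G. Kolaitis, and M.~Y. Vardi, ``On
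the decision problem for two-variable first-order logic,''
\emph{Bull. Symb. Log.}, vol.~3, 1997.

\bibitem{JW21} J.~C. Jung and F.~Wolter, ``Living without Beth and
Craig: Definitions and interpolants in the guarded and two-variable
fragments,'' in \emph{Proc. LICS}, 2021. arXiv:2007.01597.

\bibitem{HJMM04} T.~A. Henzinger, R.~Jhala, R.~Majumdar, and K.~L.
McMillan, ``Abstractions from proofs,'' in \emph{Proc. POPL}, 2004.

\bibitem{McM06} K.~L. McMillan, ``Lazy abstraction with
interpolants,'' in \emph{Proc. CAV}, 2006.

\bibitem{HHP10} M.~Heizmann, J.~Hoenicke, and A.~Podelski, ``Nested
interpolants,'' in \emph{Proc. POPL}, 2010.

\bibitem{Ru26} P.~R\"ummer, ``Craig interpolation in program
verification,'' arXiv:2602.08532, 2026.

\bibitem{AJMOW23} A.~Artale, J.~C. Jung, A.~Mazzullo, A.~Ozaki, and
F.~Wolter, ``Living without Beth and Craig: Definitions and
interpolants in description and modal logics with nominals and role
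inclusions,'' \emph{ACM Trans. Comput. Log.}, vol.~24, 2023.

\bibitem{KWZ25} A.~Kurucz, F.~Wolter, and M.~Zakharyaschev, ``From
interpolating formulas to separating languages and back again,''
arXiv:2508.12805, 2025.

\bibitem{JKW26} J.~C. Jung, J.~Ko{\l}odziejski, and F.~Wolter,
``Computation and size of interpolants for hybrid modal logics,''
arXiv:2602.15821, 2026.

\bibitem{WZ24} F.~Wolter and M.~Zakharyaschev, ``Interpolant
existence is undecidable for two-variable first-order logic with two
equivalence relations,'' arXiv:2404.02683, 2024.

\bibitem{KTWZ25} L.~Kuijer, T.~Tan, F.~Wolter, and M.~Zakharyaschev,
``Separation and definability in fragments of two-variable
first-order logic with counting,'' arXiv:2504.20491, 2025.

\bibitem{JLMSW17} J.~C. Jung, C.~Lutz, M.~Martel, T.~Schneider, and
F.~Wolter, ``Conservative extensions in guarded and two-variable
fragments,'' in \emph{Proc. ICALP}, 2017.

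\bibitem{tCC25} B.~ten Cate and J.~Comer, ``Craig interpolation for
decidable first-order fragments,'' \emph{Log. Methods Comput. Sci.},
vol.~21, no.~3, 2025.

\bibitem{RHK15} P.~R\"ummer, H.~Hojjat, and V.~Kuncak, ``On
recursion-free Horn clauses and Craig interpolation,'' \emph{Formal
Methods Syst. Des.}, 2015.

\bibitem{KM07} G.~Kourousias and D.~Makinson, ``Parallel
interpolation, splitting, and relevance in belief change,''
\emph{J. Symb. Log.}, vol.~72, 2007.

\bibitem{PR79} G.~L. Peterson and J.~H. Reif, ``Multiple-person
alternation,'' in \emph{Proc. FOCS}, 1979.

\bibitem{PR90} A.~Pnueli and R.~Rosner, ``Distributed reactive
systems are hard to synthesize,'' in \emph{Proc. FOCS}, 1990.

\bibitem{FS05} B.~Finkbeiner and S.~Schewe, ``Uniform distributed
synthesis,'' in \emph{Proc. LICS}, 2005.

\bibitem{Fi26} O.~Fiuk, ``The guarded fragment with nested
equivalences,'' arXiv:2605.15072, 2026.

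\bibitem{St74} L.~J. Stockmeyer, ``The complexity of decision
problems in automata theory and logic,'' Ph.D. thesis, MIT, 1974.

\bibitem{KO12} E.~Kiero\'nski and M.~Otto, ``Small substructures and
decidability issues for first-order logic with two variables,''
\emph{J. Symb. Log.}, vol.~77, 2012.

\bibitem{KN97} E.~Kushilevitz and N.~Nisan, \emph{Communication
Complexity}. Cambridge University Press, 1997.

\bibitem{Sch16} S.~Schmitz, ``Complexity hierarchies beyond
elementary,'' \emph{ACM Trans. Comput. Theory}, vol.~8, 2016.

\bibitem{Be66} R.~Berger, ``The undecidability of the domino
problem,'' \emph{Mem. Amer. Math. Soc.}, no.~66, 1966.

\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer,
``Alternation,'' \emph{J. ACM}, vol.~28, 1981.

\end{thebibliography}

\appendix

\subsection*{Proofs for Section~\ref{sec:char}}

\begin{proof}[Proof of Lemma~\ref{lem:char}]
We let all structures interpret all symbols of the network. Suppose
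that it has an interpolant $(\theta_v)$ and that models $(\Amf_v)$
witness joint consistency. By induction from the leaves,
$\Amf_v\models\theta_v$: for each child $u$ of $v$, the sentence
$\theta_u$ transfers from $\Amf_u$ to $\Amf_v$. At the root this is a
contradiction.

Conversely, suppose that there is no interpolant. Working from the
leaves, let $\Sigma_v$ consist of $\varphi_v$ and the members of
$\Theta_u$ for all children $u$ of $v$. For non-root $v$, let
$\Theta_v$ be the set of $\Lmc(\tau_v)$-sentences entailed by
$\Sigma_v$. Each $\Theta_v$ is closed under conjunction. If
$\Sigma_v\models\theta_v$, then compactness gives sentences
$\theta_u\in\Theta_u$ for the children of $v$ with
$\varphi_v\wedge\bigwedge_u\theta_u\models\theta_v$. Starting from
$\bot$ at the root, this would produce an interpolant. So the set
$\Sigma_v$ at the root has a model.

We choose the other models from the root downwards. Let
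$\Amf_v\models\Sigma_v$ and let $u$ be a child of $v$. If an
$\Lmc(\tau_u)$-sentence $\xi$ is true in $\Amf_v$, then
$\neg\xi\notin\Theta_u$, so $\Sigma_u\cup\{\xi\}$ is satisfiable. By
compactness, $\Sigma_u$ has a model $\Amf_u$ with
$\Amf_u\equiv_{\tau_u}\Amf_v$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:gf}}

\begin{proof}[Proof of Claim 1]
Regard $\Amf$ and $\Cmf$ as overlapping in the domain of $f$. They
agree on all GF$(\tau)$-formulas at tuples from the overlap. In
particular, both are induced substructures of $\Dmf$. We show by
induction on formulas that both inclusions preserve truth and
falsity. Atoms and Boolean connectives are clear.

Consider $\xi(\xbf)=\exists\ybf(\alpha\wedge\xi')$, where $\xbf$
lists exactly the free variables. By symmetry, it suffices to
consider a tuple $\abf$ in $\Amf$. A witness for $\xi(\abf)$ in
$\Amf$ is one in $\Dmf$ by induction. Conversely, take a witness in
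$\Dmf$. Together with $\abf$ it satisfies the guard $\alpha$, so the
combined tuple lies entirely in $\Amf$ or entirely in $\Cmf$. In the
first case, $\Amf\models\xi(\abf)$ by induction. In the second case,
$\Cmf\models\xi(\abf)$ by induction. As $\abf$ then lies in the
overlap, again $\Amf\models\xi(\abf)$.

The statement on chains follows by the same induction, since a
witness in the union lies in some member of the chain.
\end{proof}

\end{document}
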